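\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\PT}{\mathrm{PT}}
\newcommand{\NUC}{\mathrm{NUC}}

\title{Triangulation When Parallel Trends and\\ No Unobserved Confounding Both Fail:\\ Bounds Under Monotone Selection and Mean Reversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Effects of a time-varying treatment on a repeated outcome are identified either under sequential parallel trends or under no unobserved confounding, and \citet{shahn} suggested using the two analyses to triangulate. The first assumption generally fails if treatment responds to the level of the outcome, and the second if it responds to an unobserved fixed effect. We show what can be concluded when treatment responds to both. Suppose that the baseline outcome is the sum of two unobserved components that are positively dependent (affiliated), that one of them drives treatment monotonically, and that the other drives outcome changes and mean reverts. If selection keeps one direction along a regime, as is natural for `never treat' and `always treat', then the true counterfactual mean lies between the two answers. Under staggered adoption, so does every blip function. For other regimes the two analyses can agree and both be wrong. We construct two g-formulas that choose between the assumptions one decision at a time. They bound the value of any dynamic regime that does not use the outcome level, provided that mean reversion holds under the regime and the observed propensity scores are log-concave in the level. These bounds involve no sensitivity parameter and yield a regime with a guaranteed value. Among smooth positive densities, affiliation is necessary for them to hold at every history in every design. For regimes with one direction of selection we also replace additivity by stochastic monotonicity conditions, and we show that the bounds are then sharp under checkable conditions on the observed distribution.
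\end{abstract}

\section{Introduction}

In this paper, we ask what is learned by estimating a time-varying treatment effect twice, once under parallel trends (PT) and once under no unobserved confounding (NUC), when neither assumption is true. \citet{shahn} showed that Structural Nested Mean Models (SNMMs; \citealp{robins94,robins04}) are identified under a sequential PT assumption as well as under NUC, and pointed to triangulation as a benefit. But each assumption rules out one reason for treating. PT is generally incompatible with treatment that responds to the outcome level \citep{ghanem,renson25}, and NUC with treatment that responds to lasting unmeasured causes of the outcome. A state deciding whether to expand Medicaid presumably responds both to its current uninsurance rate and to its lasting circumstances. The analyst then holds two biased estimates.

A familiar hope is that the truth lies between them. The bracketing results usually cited for this \citep{angrist,dingli} concern a single treatment time and assume that one of the two analyses is correct. We prove bounds for any number of treatment times, with time-varying covariates affected by earlier treatment, when both are incorrect.

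The mechanism is easy to describe. Write the outcome as a permanent part plus a transitory part, and suppose that treatment is more likely when the outcome or its permanent part is low. Untreated units then have high transitory parts, which fade, so their trends understate the population's untreated trend. Now compare units with the same outcome level. Here the untreated have higher permanent parts, hence \emph{lower} transitory parts, so their trends overstate it. Mean reversion alone produces biases of opposite sign.

With time-varying treatments this argument meets three obstacles. Earlier decisions make the two parts dependent among the units still being followed. The direction of selection reverses when a regime moves from withholding treatment to giving it. And adjusting for the level at one time changes the population compared at the next. We address the first with a form of positive dependence that survives any history of treatments, covariates and outcome changes. We address the other two with a new pair of g-formulas, which assume PT at some decisions and NUC at the others according to a rule read off the data.

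Theorem \ref{thm:main} shows that these formulas bound the value of a general dynamic regime, given an additive baseline outcome, affiliation, monotone selection, mean reversion and log-concave propensity scores. When selection keeps one direction, the last condition is unnecessary and the bounds are just the PT and NUC analyses (Corollary \ref{cor:pure}). The bounds also give a way to choose a regime without PT for all regimes and without excluding effect modification by unobserved confounders, the two conditions that \citet{shahn} use for that purpose. Theorem \ref{thm:sharp} removes additivity for regimes with one direction of selection and gives conditions under which neither bound can be improved. We do not prove that the bounds for general regimes are sharp, and we do not cover regimes that depend on the outcome level.

Section \ref{sec:setup} gives notation and assumptions, Section \ref{sec:main} the general bounds, and Section \ref{sec:opt} their use in choosing regimes. Section \ref{sec:sharp} treats sharpness without additivity. Section \ref{sec:ex} has examples in which informal triangulation misleads. Sections \ref{sec:other} and \ref{sec:conc} discuss related work and conclude. Proofs are in the Appendix.

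\section{Notation, the Two Analyses, and Assumptions}\label{sec:setup}

\subsection{Notation}

At times $m=0,\ldots,K$ we observe covariates $Z_m$, a real outcome $Y_m$ and a discrete treatment $A_m$, in that order. Overbars on variables denote histories. Let $\Delta_m=Y_m-Y_{m-1}$, $L_0=Z_0$, $L_m=(Z_m,\Delta_m)$ for $m\geq1$, and
\[
X_m=(\bar L_m,\bar A_{m-1}).
\]
Thus $X_m$ contains past outcome increments but no outcome level. Increments from before baseline can be included in $Z_0$. The pair $(X_m,Y_0)$ is the whole observed past, and given $X_m$ the levels $Y_0$ and $Y_m$ differ by a constant.

A regime $g$ assigns treatment $g_m(X_m)$ at time $m$. Let $I_m$ indicate that $A_m=g_m(X_m)$, and let $p_m(x,y)=P(I_m=1\mid X_m=x,Y_0=y)$ be the observed propensity score. The target is the counterfactual mean $\theta=E[Y_K(g)]$, where $K$ may be any time of interest. We assume throughout that the expectations we write are finite.

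\subsection{The two analyses}

Set $\nu_K^{\PT}=\nu_K^{\NUC}=0$ and define backwards
\[
\nu_m^{\PT}=E[\Delta_{m+1}+\nu_{m+1}^{\PT}\mid X_m,I_m=1],\qquad
\nu_m^{\NUC}=E[\Delta_{m+1}+\nu_{m+1}^{\NUC}\mid X_m,Y_0,I_m=1].
\]
Under the sequential PT assumption with adjustment set $X_m$, $\theta$ equals $\theta^{\PT}=E[Y_0+\nu_0^{\PT}]$ \citep{shahn,renson23}. Under NUC it equals the g-formula $\theta^{\NUC}=E[Y_0+\nu_0^{\NUC}]$ \citep{robins86}. Both are functionals of the observed distribution, whether or not the assumptions hold.

Under staggered adoption, with $g=\bar0$, the SNMM blip function at an as yet untreated history $x$ is
\[
\gamma_m(x)=E[Y_K-Y_K(\bar0)\mid X_m=x,A_m=1].
\]
The two analyses report $\gamma_m^{\bullet}(x)=E[Y_K-Y_m-\nu_m^{\bullet}\mid X_m=x,A_m=1]$, for $\bullet\in\{\PT,\NUC\}$.

\subsection{Assumptions}

We posit unobserved real variables $U$ and $V$ and an unknown constant $c\geq0$ such that
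\begin{equation}\label{a:model}
\begin{split}
&\textbf{Two Hidden Causes: } Y_0=U+cV,\\
&A_m\sim\pi_m(\cdot\mid X_m,U),\qquad L_{m+1}\sim q_m(\cdot\mid X_m,A_m,V).
\end{split}
\end{equation}
Each draw uses fresh independent noise. An intervention replaces $\pi_m$ and leaves the other mechanisms alone. One can think of $U$ as the unit's standing in the eyes of the decision maker, and of $V$ as the transitory part of its baseline outcome.

If $U$ and $V$ are independent given $Z_0$, then (\ref{a:model}) is an instance of the graph that \citet[Section 8.2]{shahn} give to justify PT. If $c=0$, then $U$ is observed and NUC holds. We require neither. Call a nonnegative function $f$ \emph{affiliated} if $f(u,v)f(u',v')\geq f(u,v')f(u',v)$ whenever $u<u'$ and $v<v'$ \citep{lehmann,milgrom}. We assume
\begin{equation}\label{a:aff}
\begin{split}
\textbf{Affiliation: }&\text{given $Z_0$, $(U,V)$ has an affiliated density $f$}\\
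&\text{with respect to a product of $\sigma$-finite measures.}
\end{split}
\end{equation}
For a bivariate normal density this says that the correlation is nonnegative.

Let $M_m(x,v)$ be the expected change $Y_K-Y_m$ if $g$ is followed from time $m$ on, starting from $X_m=x$ and $V=v$. By (\ref{a:model}), this expectation does not depend on $U$. At every history reachable by following $g$ from the start of the analysis, we assume
\begin{align}
&\textbf{Monotone Selection: } u\mapsto\pi_m(g_m(x)\mid x,u)\text{ is positive and monotone},\label{a:mono}\\
&\textbf{Mean Reversion: } v\mapsto M_m(x,v)\text{ is nonincreasing}.\label{a:rev}
\end{align}
The direction in (\ref{a:mono}) is unknown and may vary with $m$ and $x$. For general regimes we add, at the same histories, a condition on the observed distribution:
\begin{equation}\label{a:lc}
\textbf{Log-Concavity: }\text{for $m<K-1$, $y\mapsto p_m(x,y)$ is positive and log-concave}
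\end{equation}
on an interval containing $\{u+cv:f(u,v)>0\}$. Logistic and probit propensity scores whose index is linear in the level satisfy (\ref{a:lc}).

\subsection{A dynamic panel model}

The assumptions are motivated by the fixed effects model
\begin{equation}\label{panel}
Y_m=\alpha+R_m,\qquad R_{m+1}=\phi_m(R_m,\bar Z_{m+1},\bar A_m)+\varepsilon_{m+1}.
\end{equation}
Here $\alpha\ind R_0\mid Z_0$, the covariate $Z_{m+1}$ is drawn given $(\bar Z_m,\bar A_m)$, and $\varepsilon_{m+1}$ is independent of everything preceding it. Treatment $A_m$ is drawn given $(X_m,\alpha,Y_m)$. The only restriction on $\phi_m$ is that persistence lies between zero and one:
\[
0\leq\phi_m(r',\cdot)-\phi_m(r,\cdot)\leq r'-r\qquad\text{for } r<r'.
\]
Time effects, lagged treatment effects and treatment--covariate feedback are unrestricted. The unobserved $R_m$ may modify treatment effects, and nothing need be stationary.

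\begin{proposition}\label{prop:panel}
In model (\ref{panel}), let $\alpha$ have a log-concave density given $Z_0$. Suppose that treatment is binary and that, for some $\kappa\in[0,1]$, its probability given $X_m$ is a monotone function of $(1-\kappa)\alpha+\kappa Y_m$ with values in $(0,1)$. Then (\ref{a:model})--(\ref{a:rev}) hold for every regime that depends only on $(\bar Z_m,\bar A_{m-1})$, with $U=\alpha+\kappa R_0$, $V=R_0$ and $c=1-\kappa$.
\end{proposition}

The proof is in Appendix \ref{app:panel}. PT holds at $\kappa=0$ and NUC holds at $\kappa=1$.

\begin{remark}\textbf{Treating on prognosis.}
Intermediate values of $\kappa$ are natural. If the untreated $R_m$ is a first order autoregression with coefficient $\rho\in(0,1)$, a decision maker who knows $\alpha$ forecasts the untreated outcome $h$ periods ahead by $(1-\rho^h)\alpha+\rho^hY_m$ plus a constant. Treating units with poor forecasts gives $\kappa=\rho^h$.
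\end{remark}

\section{Bounds for General Regimes}\label{sec:main}

\subsection{Mixed g-formulas}

Both analyses can be written as $E[Y_0]+\sum_{m<K}E[W_m\Delta_{m+1}]$, with weights $W_{-1}=1$ and $W_m=W_{m-1}I_m/e_m$. The weight is zero once a unit has departed from $g$. The analyses differ only in the denominator:
\begin{equation}\label{steps}
\text{trend step: } e_m=\frac{E[W_{m-1}I_m\mid X_m]}{E[W_{m-1}\mid X_m]},\qquad
\text{level step: } e_m=p_m(X_m,Y_0).
\end{equation}
Taking only trend steps gives the inverse probability weighted form of $\theta^{\PT}$, and taking only level steps gives that of $\theta^{\NUC}$. Algorithm \ref{alg} lets the choice depend on the history.

\begin{algorithm}
\caption{The lower and upper mixed g-formulas}\label{alg}
At each history compute $d_m(X_m)=\Cov(I_m,Y_m\mid X_m)$. It is positive when units that follow $g$ have higher outcomes on average than units that do not.\\
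For the lower formula, take a trend step where $d_m\geq0$ and a level step where $d_m<0$. For the upper formula, do the opposite.\\
Return $E[Y_0]+\sum_{m<K}E[W_m\Delta_{m+1}]$. Call the two results $\theta^-$ and $\theta^+$.
\end{algorithm}

\subsection{Partial identification}

\begin{theorem}\label{thm:main}
(i) Under (\ref{a:model})--(\ref{a:lc}), $\theta^-\leq\theta\leq\theta^+$.

(ii) The same holds from almost every history $x$. Run Algorithm \ref{alg} from time $m$ in the subpopulation $X_m=x$, with $W_{m-1}=1$ and $E[Y_m\mid X_m=x]$ in place of $E[Y_0]$. Under (\ref{a:model}), (\ref{a:aff}), and (\ref{a:mono})--(\ref{a:lc}) from that history on, the results bound $E[Y_K(\bar A_{m-1},\underline g_m)\mid X_m=x]$, the mean outcome if $g$ is followed from time $m$.

(iii) Affiliation is necessary for (ii). If $f$ is a positive, twice continuously differentiable density on $\mathbb R^2$ that is not affiliated, then for every $c\geq0$ there are mechanisms and a history of positive probability for which all other conditions of (ii) hold and the lower bound fails.
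\end{theorem}

\begin{corollary}\label{cor:pure}
Assume (\ref{a:model})--(\ref{a:rev}), and suppose that $\pi_m(g_m(x)\mid x,u)$ is nondecreasing in $u$ at every history along $g$. Then

(i) $\theta^{\PT}\leq\theta\leq\theta^{\NUC}$;

(ii) under staggered adoption with $g=\bar0$, $\gamma_m^{\NUC}(x)\leq\gamma_m(x)\leq\gamma_m^{\PT}(x)$ for every $m$ and almost every history $x$ at which adoption occurs.

If it is everywhere nonincreasing, all inequalities are reversed.
\end{corollary}

The proofs are in Appendix \ref{app:main}. Suppose that a binary treatment always becomes less likely as $U$ rises. Then selection has one direction for `never treat' and the other for `always treat', so the contrast between these regimes also lies between its NUC and PT values. In the setting of the corollary, if the two analyses agree then both are correct.

\begin{remark}\textbf{Ordered doses.}
The probability of an intermediate dose $a$ need not be monotone in $u$. If $\pi_m(a\mid x,u)$ is positive and affiliated in $(a,u)$, split the decision into two, with no increment between them: whether $A_m\geq a$, and if so whether $A_m=a$. The first probability is nondecreasing in $u$ and the second is nonincreasing, so (\ref{a:mono}) holds for the split process. This accommodates the regime that holds a discrete dose at its previous value.
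\end{remark}

\begin{remark}\label{rem:over}\textbf{Doing without log-concave observed scores.}
In the setting of Proposition \ref{prop:panel}, suppose that each $u\mapsto\log\pi_m(a\mid x,u)$ is concave with slope at most $\beta$ in absolute value, as in a logistic model. Then Theorem \ref{thm:main}(i) holds without (\ref{a:lc}) if level steps use $e_m\propto\exp\{\operatorname{sign}(d_m)\beta Y_0\}$, scaled so that $E[W_m\mid X_m]=E[W_{m-1}\mid X_m]$. The price is that the analyst must supply $\beta$. See Appendix \ref{app:rem}.
\end{remark}

\begin{remark}\label{rem:gauss}\textbf{The whole interval can be attained.}
Let $K=1$ and $g=0$, with a binary treatment and no covariates. Suppose that $(Y_0,\Delta_1)$ is nondegenerate normal in each arm, that $Y_0$ has the same variance in both arms, and that $\Cov(Y_0,\Delta_1\mid A_0=0)\leq0$. Then every value between $\theta^{\PT}$ and $\theta^{\NUC}$ is compatible with the observed distribution and (\ref{a:model})--(\ref{a:lc}). See Appendix \ref{app:rem}.
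\end{remark}

\subsection{Estimation}

Corollary \ref{cor:pure} needs no new estimator. Estimate $\theta^{\PT}$ as in \citet{renson23} and $\theta^{\NUC}$ as in \citet{bang}, and report the smallest interval containing both equal-tailed 95\% confidence intervals. It can miss $\theta$ only if the interval for the lower functional lies above that functional, or the interval for the upper functional lies below it. Its asymptotic coverage is therefore at least 95\% whenever the two intervals are valid for their own functionals. Some care is needed with parametric SNMMs, since a model that is correct for the true blip function need not be correct for the two biased ones. The mixed formulas can be estimated by substituting fitted regressions into (\ref{steps}). We do not develop their sampling theory here.

\section{Choosing a Regime}\label{sec:opt}

Let treatment be binary, with both values possible at every history. The lower weight at a history $(x,a)$ depends on $g$ only through the treatments recorded in $(x,a)$. Call it $W^-(x,a,Y_0)$, and define the identified kernel
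\[
q_m^-(B\mid x,a)=\frac{E[W^-(x,a,Y_0)\,1\{L_{m+1}\in B\}\mid X_m=x,A_m=a]}{E[W^-(x,a,Y_0)\mid X_m=x,A_m=a]}.
\]
Define $q_m^+$ from the upper weights in the same way. Neither kernel depends on a regime.

\begin{corollary}\label{cor:opt}
(i) For every $g$, $\theta^{\pm}(g)-E[Y_0]$ is the mean of $\sum_m\Delta_m$ when $L_0$ has its observed distribution, treatments follow $g$, and each $L_{m+1}$ is drawn from $q_m^{\pm}$.

(ii) Suppose that (\ref{a:model})--(\ref{a:lc}) hold for every regime in a class $\mathcal G$, and that $g^-$ maximizes $\theta^-$ over $\mathcal G$. Then
\[
\theta(g^-)\geq\theta^-(g^-),\qquad
\sup_{g\in\mathcal G}\theta(g)-\theta(g^-)\leq\sup_{g\in\mathcal G}\theta^+(g)-\theta^-(g^-).
\]
\end{corollary}

Both right-hand sides are identified. In particular, if $\theta^-(g^-)>E[Y_K]$, then $g^-$ improves on observed practice.

In the setting of Proposition \ref{prop:panel}, with (\ref{a:lc}), $\mathcal G$ can contain all regimes based on covariate and treatment history. By (i), $g^-$ is then found by ordinary backward induction:
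\[
J_K=0,\qquad J_m(\bar z_m,\bar a_{m-1})=\max_{a_m}E^-_{\bar a_m}[\Delta_{m+1}+J_{m+1}(\bar Z_{m+1},\bar a_m)\mid\bar Z_m=\bar z_m],
\]
where $E^-_{\bar a_m}$ denotes expectation under $q^-$ with treatments held at $\bar a_m$. Regimes that react to increments may also be included, but mean reversion must then be justified for them separately. A strong enough reaction to a fall in the outcome could overturn it.

\section{Sharp Bounds Without Additivity}\label{sec:sharp}

Model (\ref{a:model}) has the decision maker respond to the same index $U$ at all times. When selection keeps one direction, we can drop this restriction together with additivity and affiliation, and allow the unobserved confounder to vary over time.

Let $L_m^g$ be the value of $L_m$ under $g$, and let $S_m=I_0\cdots I_m$. We observe $L^g_{m+1}$ when $S_m=1$, and we assume $P(S_m=1\mid\bar L_m^g,Y_0)>0$. Fix a set of covariates, possibly empty, and call a function of $L_m$ \emph{increasing} if it is nondecreasing in $\Delta_m$ and in those covariates. Stochastic monotonicity of $L^g_{m+1}$ refers to expectations of increasing functions. Suppose that for each $m$ there is a real variable $U_m$ such that, conditional on $\bar L_m^g$,
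\begin{align}
&\textbf{Latent Exchangeability: } L^g_{m+1}\ind S_m\mid Y_0,U_m;\label{c:ex}\\
&\textbf{Concordance: } P(S_m=1\mid Y_0,U_m)\text{ is nondecreasing in both arguments,}\nonumber\\
&\qquad\text{and $Y_0$ is stochastically nondecreasing in $U_m$;}\label{c:con}\\
&\textbf{Reversion: }\text{given $(Y_0,U_m)$, $L^g_{m+1}$ is stochastically}\nonumber\\
&\qquad\text{nonincreasing in $Y_0$ and nondecreasing in $U_m$;}\label{c:rev}\\
&\textbf{No Divergence: }\text{given $U_m$ alone, $L^g_{m+1}$ is stochastically nonincreasing in $U_m$.}\label{c:div}
\end{align}
The last condition says that latent types follow parallel or converging paths.

We also need good news to raise forecasts. The PT analysis has a fitted forecast $Y_m-Y_0+\nu_m^{\PT}$ and a true forecast $E[Y_K(g)-Y_0\mid\bar L_m^g]$. The NUC analysis has the same pair with $Y_0$ added to the conditioning set. We assume
\begin{equation}\label{c:fore}
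\begin{split}
\textbf{Monotone Forecasts: }&\text{in each analysis, either all fitted forecasts or all}\\
&\text{true forecasts ($m\geq1$) are increasing in the latest $L_m$.}
\end{split}
\end{equation}
The first alternative is a checkable property of the observed distribution.

\begin{theorem}\label{thm:sharp}
(i) Under (\ref{c:ex})--(\ref{c:fore}), $\theta^{\PT}\leq\theta\leq\theta^{\NUC}$.

(ii) Consider any observed distribution with the following properties along $g$:
\begin{itemize}
\item[(a)] $Y_0$ has a positive density on $\mathbb R$ given $Z_0$;
\item[(b)] $p_m(x,y)$ lies in $(0,1)$ and is nondecreasing in $y$;
\item[(c)] the law of $L_{m+1}$ given $(X_m=x,Y_0=y,I_m=1)$ is stochastically nonincreasing in $y$ and has a positive density with respect to a measure that does not depend on $y$;
\item[(d)] the fitted forecasts of both analyses are increasing in the latest $L_m$.
\end{itemize}
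Then there are two counterfactual distributions that reproduce it and satisfy (\ref{c:ex})--(\ref{c:fore}), one with $\theta=\theta^{\PT}$ and one with $\theta=\theta^{\NUC}$. The bounds in (i) are therefore sharp at this distribution, for any $K$.
\end{theorem}

\begin{proposition}\label{prop:panel2}
In model (\ref{panel}), let each $\varepsilon_m$ have a positive log-concave density, and let $g$ depend only on $(\bar Z_m,\bar A_{m-1})$. Suppose that, given $X_m$, the probability of following $g$ is positive and nondecreasing in both $\alpha$ and $Y_m$. Then (\ref{c:ex})--(\ref{c:fore}) hold with $U_m=\alpha$, so $\theta^{\PT}\leq\theta\leq\theta^{\NUC}$.
\end{proposition}

The proofs are in Appendices \ref{app:sharp} and \ref{app:panel}. In Proposition \ref{prop:panel2} the distributions of $\alpha$ and $R_0$ are arbitrary, and the balance between selection on the fixed effect and selection on the level may change freely over time.

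\section{Examples}\label{sec:ex}

\subsection{Agreement need not mean correctness}

Let $K=1$, and let $U$ and $V$ be uniform on $\{-1,1\}$ with correlation $\rho$. Put $Y_0=U+V$ and $\Delta_1=-V$ under either treatment, so that $\theta=0$. Let the probability of following $g$ be $(1+tU)/2$ with $|t|<1$. The level reveals $U$ unless $Y_0=0$, which has probability $(1-\rho)/2$. Hence
\[
\theta^{\PT}=-t\rho,\qquad\theta^{\NUC}=t(1-\rho)/2.
\]
For $0<\rho<1$ and $t\neq0$, both are wrong and they bracket the truth. For $\rho=-1$, affiliation fails and both equal $t$.

Now take two equally common baseline strata, with $(\rho,t)=(0,1/2)$ and $(\rho,t)=(1,-1/4)$. This arises if low values of $U$ prompt treatment in both strata and $g$ treats only the second. All assumptions of Theorem \ref{thm:main} hold, yet $\theta^{\PT}=\theta^{\NUC}=1/8$. The mixed formulas give $[\theta^-,\theta^+]=[0,1/4]$, which contains the truth as its lower endpoint.

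\subsection{Never-treated controls do not give a bound}

It matters which PT analysis is used. In model (\ref{panel}), let $\alpha,R_0,R_1$ be independent standard normal, with no treatment effect. Units stay untreated at time 0 with probability $\operatorname{expit}(\alpha)$, and then at time 1 with probability $\operatorname{expit}(Y_1)$. For $E[Y_1(0)]$, the sequential PT analysis is exact and the NUC analysis is too high. An analysis with never-treated controls \citep{callaway} assigns the first cohort the trend
\[
E[R_1-R_0\mid A_0=A_1=0]=E[R_1\mid A_0=A_1=0]>0,
\]
while its true trend is zero. So that analysis is also too high, and pairing it with NUC misses the truth.

\section{Relation to Other Work}\label{sec:other}

\subsection{Bracketing}

The closest earlier results are those of \citet[Section 5.4]{angrist} for linear models and their nonparametric extension by \citet{dingli}. They order the difference in differences and lagged outcome estimands for a point exposure, and so sign the bias of either one when the other is correct. \citet{park} compare these estimands with a design that combines matching and differencing, and choose among them by minimax regret. For one decision in a linear Gaussian model, the position of the truth when both assumptions fail follows from elementary bias calculations of the kind in \citet{chabe} and \citet{dingmiratrix}. The latter also study an M-shaped graph whose hidden causes are correlated. We claim no novelty for that case. To our knowledge, the mixed g-formulas, the bounds for time-varying treatments, and the necessity and sharpness results are new. The bracketing of \citet{hasegawa} is different in kind, as it uses two control groups.

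\subsection{Feedback and sensitivity analysis}

\citet{shahn}, \citet{renson23} and \citet{dukes} obtain point identification with time-varying covariates by maintaining sequential PT. Dynamic panel methods allow both fixed effects and feedback, typically by specifying the outcome equation up to finitely many common parameters \citep{arellano,bonhomme}. The sensitivity analyses of \citet{rrs}, \citet{rambachan} and \citet{shahn} ask the analyst to specify the size of a violation. Theorems \ref{thm:main} and \ref{thm:sharp} use shape restrictions instead, and the data determine the width of the bounds.

\subsection{Proof techniques}

Signing a confounding bias through a covariance inequality follows \citet{vanderweele}, and deriving bounds from monotone selection follows \citet{manski}. Writing a longitudinal bias as a sum over decisions is standard in sensitivity analysis \citep{rrs}. The factorization in Lemma \ref{lem:rect} is known in communication complexity as the rectangle property of protocols with private randomness \citep{baryossef}.

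\section{Conclusion}\label{sec:conc}

We have given conditions under which PT and NUC analyses remain informative when treatment responds to both a fixed effect and the outcome level. Under affiliation, monotone selection and mean reversion in an additive model, the two analyses bound the truth if selection keeps one direction. If it does not, they should be combined decision by decision, which also requires a condition on the propensity scores. These assumptions are substantive. They can fail when latent types diverge, or when decision makers respond to the fixed effect and to the level in opposite directions. Sharp bounds for general regimes, and bounds for regimes that use the outcome level, remain open.

\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{thm:main} and Its Corollaries}\label{app:main}

We use two standard facts, both obtained by writing a covariance in terms of two independent copies. The first is Chebyshev's inequality: two functions of one real random variable that are monotone in the same direction have nonnegative covariance. The second is that, if $(U,V)$ has density $h$ with respect to a product measure, then
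\begin{equation}\label{cov}
\begin{split}
\Cov\{a(U),b(V)\}=\int_{u<u',\,v<v'}&\{a(u')-a(u)\}\{b(v')-b(v)\}\\
&\times\{h(u,v)h(u',v')-h(u,v')h(u',v)\}.
\end{split}
\end{equation}
This is nonnegative if $h$ is affiliated and $a$ and $b$ are nondecreasing. Note also that products of affiliated functions are affiliated, as is any nonnegative function of $u$ alone or of $v$ alone.

\begin{lemma}\label{lem:rect}
Under (\ref{a:model}) and (\ref{a:aff}), the law of $(U,V)$ given $X_m$, or given $(X_m,A_m)$, has an affiliated density with respect to a product measure.
\end{lemma}

\begin{proof}
Condition on $Z_0$. By absorbing a function of $u$ and a function of $v$ into $f$, we may take the two dominating measures to be probability measures. Let $P_0$ be the law obtained by drawing $(U,V)$ from their product and then using the mechanisms (\ref{a:model}). The true law has density $f(U,V)$ with respect to $P_0$.

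Under $P_0$ we have $U\ind V\mid X_0$. Suppose that $U\ind V\mid X_m$. Since $A_m\ind V\mid X_m,U$, we get $(U,A_m)\ind V\mid X_m$, and hence $U\ind V\mid X_m,A_m$. Since $L_{m+1}\ind U\mid X_m,A_m,V$, the same reasoning gives $U\ind V\mid X_{m+1}$. So under $P_0$ each conditional law in question is a product measure. By Bayes' rule, the true conditional law has density proportional to $f$ with respect to it.
\end{proof}

Write $M_m=M_m(X_m,V)$ and $B_m=E[(W_m-W_{m-1})M_m\mid X_m]$.

\begin{lemma}\label{lem:bias}
Under (\ref{a:model}), for any positive denominators $e_m$ that are functions of $(X_m,Y_0)$,
\[
E[Y_0]+\sum_{m<K}E[W_m\Delta_{m+1}]-\theta=\sum_{m<K}E[B_m].
\]
\end{lemma}

\begin{proof}
We have $M_K=0$ and $\theta=E[Y_0+M_0]$. On the event $I_m=1$,
\[
E[\Delta_{m+1}+M_{m+1}\mid X_m,A_m,U,V]=M_m.
\]
The weight $W_m$ is a function of these conditioning variables and vanishes unless $I_m=1$. Hence $E[W_m\Delta_{m+1}]=E[W_mM_m]-E[W_mM_{m+1}]$. Sum over $m$ and use $W_{-1}=1$.
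\end{proof}

Fix a history $x$ along $g$ and write $\pi(u)=\pi_m(g_m(x)\mid x,u)$. On $X_m=x$, the weight $W_{m-1}$ is a positive function $r(Y_0)$.

\begin{lemma}\label{lem:sign}
Assume (\ref{a:model}) and (\ref{a:rev}), and let $\pi$ be positive and nondecreasing.

(a) At a level step, $B_m\geq0$.

(b) At a trend step, $B_m\leq0$ provided that (\ref{a:aff}) holds and $r$ is log-convex.

Both signs are reversed if $\pi$ is nonincreasing. If $\pi(U)$ is almost surely constant given $X_m=x$, then $B_m=0$ at either step.
\end{lemma}

\begin{proof}
All expectations are conditional on $X_m=x$. Since $E[I_m\mid U,V]=\pi(U)$,
\[
B_m=E[r(Y_0)\{\pi(U)/e_m-1\}M_m].
\]
At a level step, $e_m=E[\pi(U)\mid Y_0]$, so
\[
B_m=E\big[r(Y_0)\Cov\{\pi(U),M_m\mid Y_0\}/e_m\big].
\]
Given $Y_0=y$, both $\pi(U)=\pi(y-cV)$ and $M_m$ are nonincreasing functions of $V$. Chebyshev's inequality gives (a).

For a trend step, let a tilde denote the law reweighted in proportion to $r(Y_0)$. Then $e_m=\tilde E[\pi(U)]$, so
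\[
B_m=E[r(Y_0)]\,\widetilde{\Cov}\{\pi(U),M_m\}/e_m.
\]
For $u<u'$ and $v<v'$, the pairs $(u+cv,\,u'+cv')$ and $(u+cv',\,u'+cv)$ have the same sum, and the first encloses the second. Convexity of $\log r$ therefore gives the affiliation inequality for $r(u+cv)$. By Lemma \ref{lem:rect}, the reweighted density of $(U,V)$ is affiliated. Since $\pi$ is nondecreasing and $M_m$ is nonincreasing, (\ref{cov}) gives (b). The remaining claims follow from the same two covariance expressions.
\end{proof}

\paragraph{Part (i).}
We first show that $d_m$ reveals the direction of selection. Given $X_m=x$,
\[
d_m=\Cov\{\pi(U),U\}+c\,\Cov\{\pi(U),V\}.
\]
If $\pi$ is nondecreasing, both terms are nonnegative, by Chebyshev's inequality and by Lemma \ref{lem:rect} with (\ref{cov}). If $\pi$ is nonincreasing, both are nonpositive. The first term vanishes only if $\pi(U)$ is almost surely constant. By (\ref{a:mono}), then, $\pi$ is nondecreasing where $d_m>0$, nonincreasing where $d_m<0$, and almost surely constant where $d_m=0$.

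Next, $r(y)$ is a constant times the product of $1/p_j(x_j,y)$ over the earlier level steps $j$, all of which have $j<K-1$. It is log-convex by (\ref{a:lc}). Lemma \ref{lem:sign} now shows that every $B_m$ is nonpositive for the lower formula and nonnegative for the upper formula. Lemma \ref{lem:bias} completes the proof.

\paragraph{Part (ii).}
By Lemma \ref{lem:rect}, affiliation holds in the subpopulation $X_m=x$, and the later mechanisms are unchanged there. Repeat the argument from time $m$.

\paragraph{Part (iii).}
Since $f$ is not affiliated, $\partial_u\partial_v\log f<0$ on some bounded open rectangle $(u_1,u_2)\times(v_1,v_2)$. Take $K=3$ and
\begin{gather*}
A_0=1\{U>u_1\},\qquad Z_1=1\{v_1<V<v_2\},\qquad A_1=1\{U<u_2\},\\
\Delta_1=\Delta_2=0,\qquad \pi_2(1\mid x,u)=\operatorname{expit}(u),\qquad \Delta_3=-\arctan V,
\end{gather*}
with no other covariates and $g_2=1$. Start at $m=2$ from the history $A_0=Z_1=A_1=1$. Conditions (\ref{a:mono}) and (\ref{a:rev}) hold there, and (\ref{a:lc}) is vacuous.

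The conditional density of $(U,V)$ is $f$ restricted to the rectangle, where the affiliation inequality is strictly reversed. By (\ref{cov}), a trend step has $B_2>0$. If $c>0$, a level step also has $B_2>0$, because $V$ is nondegenerate given $Y_0$ and both functions in the conditional covariance are strictly decreasing in $V$. If $c=0$, then $d_2>0$ and the lower formula takes the trend step. In either case the lower formula exceeds the truth. \qed

\paragraph{Proof of Corollary \ref{cor:pure}.}
With only trend steps, $r$ is constant. With only level steps, Lemma \ref{lem:sign}(a) needs no condition on $r$. Part (i) thus follows from Lemmas \ref{lem:bias} and \ref{lem:sign} without (\ref{a:lc}).

For (ii), the true untreated change in the adopters is $E[M_m\mid x,A_m=1]$. We claim that
\begin{align*}
\nu_m^{\PT}(x)&\leq E[M_m\mid x,A_m=0]\leq E[M_m\mid x,A_m=1],\\
\nu_m^{\NUC}(x,y)&\geq E[M_m\mid x,Y_0=y,A_m=0]\geq E[M_m\mid x,Y_0=y,A_m=1].
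\end{align*}
The left inequalities are the argument for (i), applied within the indicated subpopulations of non-adopters. In the first, affiliation holds by Lemma \ref{lem:rect}. In the second it is not needed. The right inequalities restate the signs of $\Cov\{\pi(U),M_m\mid x\}$ and $\Cov\{\pi(U),M_m\mid x,Y_0\}$ found in Lemma \ref{lem:sign}. Average the second line over $Y_0$ among the adopters, and subtract each line from $E[Y_K-Y_m\mid x,A_m=1]$. The nonincreasing case is symmetric. \qed

\paragraph{Proof of Corollary \ref{cor:opt}.}
Both kinds of step satisfy $E[W_m\mid X_m]=E[W_{m-1}\mid X_m]$. So changing the weight from $W_{m-1}$ to $W_m$ leaves the weighted law of $X_m$ unchanged and sets $A_m=g_m(X_m)$. The weighted law of $L_{m+1}$ given $(X_m,A_m)$ is $q_m^{\pm}$ by definition. Induction on $m$ gives (i), and (ii) follows from Theorem \ref{thm:main}(i). \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

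Let $P_m$ and $Q_m$ be the laws of $L^g_{m+1}$ given $\bar L_m^g$ and given $(\bar L_m^g,S_m=1)$. Let $P'_m$ and $Q'_m$ condition on $Y_0$ as well. Write $P,Q,P',Q'$ for the path laws built from these kernels and the observed baseline distribution. The mean of $\sum_m\Delta_m$ is $\theta-E[Y_0]$ under $P$ and $P'$, $\theta^{\PT}-E[Y_0]$ under $Q$, and $\theta^{\NUC}-E[Y_0]$ under $Q'$.

\paragraph{Part (i).}
Condition on $\bar L_m^g$. For a bounded increasing function $\varphi$, let
\[
\mu=E[\varphi(L^g_{m+1})\mid Y_0,U_m],\qquad s=P(S_m=1\mid Y_0,U_m).
\]
By (\ref{c:ex}),
\[
(Q'_m-P'_m)\varphi=\frac{\Cov(\mu,s\mid Y_0)}{E[s\mid Y_0]},\qquad
(Q_m-P_m)\varphi=\frac{\Cov(\mu,s)}{E[s]}.
\]
The first is nonnegative because $\mu$ and $s$ are nondecreasing in $U_m$. For the second, write
\[
\Cov(\mu,s)=E[\Cov(\mu,s\mid U_m)]+\Cov(E[\mu\mid U_m],E[s\mid U_m]).
\]
The first term is nonpositive because $\mu$ is nonincreasing and $s$ is nondecreasing in $Y_0$. The second is nonpositive because $E[\mu\mid U_m]$ is nonincreasing by (\ref{c:div}) and $E[s\mid U_m]$ is nondecreasing by (\ref{c:con}). Truncation extends both signs to integrable increasing $\varphi$.

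Let $F_m^Q$ and $F_m^P$ be the fitted and true forecasts of the PT analysis. They satisfy $F_m^Q=Q_mF_{m+1}^Q$ and $F_m^P=P_mF_{m+1}^P$, and both equal $\sum_j\Delta_j$ at $m=K$. Telescoping in the two possible ways gives
\[
\theta^{\PT}-\theta=\sum_{m<K}E_P[(Q_m-P_m)F_{m+1}^Q]=\sum_{m<K}E_Q[(Q_m-P_m)F_{m+1}^P].
\]
By (\ref{c:fore}), one of these sums has only nonpositive terms. The same identities with primes give $\theta^{\NUC}\geq\theta$.

\paragraph{Part (ii).}
In both constructions, all observed variables keep their observed distribution. We need only specify how $L^g$ continues for units that have departed from $g$. We draw that continuation independently of their factual future, given their history at departure. Condition (\ref{c:fore}) holds by (d).

To attain the upper bound, let these units continue according to $Q'_m$, and take $U_m$ constant. Then $P'_m=Q'_m$, so (\ref{c:ex}) holds and $\theta=\theta^{\NUC}$. The probability $P(S_m=1\mid\bar L_m^g,Y_0)=\prod_{j\leq m}p_j$ is positive and nondecreasing in $Y_0$ by (b). Condition (\ref{c:rev}) follows from (c), and the conditions on monotonicity in $U_m$ are trivial.

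To attain the lower bound, take $U_m=S_m$. Then (\ref{c:ex}) and the first half of (\ref{c:con}) are trivial. Let $G_s$ be the distribution function of $Y_0$ given $(\bar L_m^g,S_m=s)$. We maintain by induction that $G_0$ and $G_1$ have positive densities and that $G_0\geq G_1$, which is the second half of (\ref{c:con}). At $m=0$ this follows from (a) and (b).

Given the induction hypothesis, $\tau=G_1^{-1}\circ G_0$ is increasing, satisfies $\tau(y)\geq y$, and carries $G_0$ to $G_1$. For a unit with $S_m=0$ and $Y_0=y$, draw
\[
L^g_{m+1}\sim Q'_m(\cdot\mid\bar L_m^g,\tau(y)).
\]
That is, the unit evolves like a follower of $g$ whose baseline outcome has the same rank. By (c), this law is stochastically nonincreasing in $y$, and it lies below the followers' law at the same $y$. Hence (\ref{c:rev}) holds. Moreover, given $\bar L_m^g$,
\begin{equation}\label{twin}
(\tau(Y_0),L^g_{m+1})\mid S_m=0\quad\text{has the same law as}\quad(Y_0,L^g_{m+1})\mid S_m=1.
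\end{equation}
Thus (\ref{c:div}) holds with equality, and $P_m=Q_m$.

To continue the induction, condition on $\bar L^g_{m+1}$ and let $G$ be the law of $Y_0$ given $S_m=1$. By (\ref{twin}) and $\tau(y)\geq y$, the law of $Y_0$ given $S_m=0$ is stochastically below $G$. By (b), so is its law among units that first depart at time $m+1$, while its law given $S_{m+1}=1$ is stochastically above $G$. The required ordering at $m+1$ follows. All likelihood factors are positive by (a)--(c). So the conditional densities of $Y_0$ remain positive, as does $P(S_{m+1}=1\mid\bar L^g_{m+1},Y_0)$. Since $P_m=Q_m$ for every $m$, we have $\theta=\theta^{\PT}$. \qed

\section{Proofs for the Dynamic Panel Model}\label{app:panel}

Under a regime based on covariate and treatment history, future covariates and treatments do not depend on $R_m$ or on the shocks $\varepsilon$. Holding them and the shocks fixed, $R_K$ is a composition of nondecreasing 1-Lipschitz maps applied to $R_m$. Let $D_m(r)$ be the expected value of $R_K-R_m$ under $g$ when $R_m=r$, suppressing the covariate and treatment history. It follows that
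\begin{equation}\label{lip}
D_m(r)\text{ is nonincreasing and }r+D_m(r)\text{ is nondecreasing.}
\end{equation}

\paragraph{Proof of Proposition \ref{prop:panel}.}
We have $Y_0=U+cV$ and
\[
(1-\kappa)\alpha+\kappa Y_m=U+\kappa(Y_m-Y_0),\qquad R_m=V+(Y_m-Y_0).
\]
Since $Y_m-Y_0$ is a function of $X_m$, (\ref{a:model}) and (\ref{a:mono}) hold, and (\ref{lip}) gives (\ref{a:rev}). Given $Z_0$, the density of $(U,V)$ with respect to the product of Lebesgue measure and the law of $R_0$ is $f_\alpha(u-\kappa v)$. This is affiliated because $f_\alpha$ is log-concave and $\kappa\geq0$. \qed

\paragraph{Proof of Proposition \ref{prop:panel2}.}
Take the set of ordered covariates to be empty. Given $(\bar L_m^g,Y_0,\alpha)$, the indicator $S_m$ depends only on the treatment noise, which gives (\ref{c:ex}). Its conditional probability is a product of positive factors that are nondecreasing in $\alpha$ and $Y_0$.

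Given $Z_0$, the fixed effect is independent of $(R_0,\bar L_K^g)$. Hence $Y_0=\alpha+R_0$ is stochastically nondecreasing in $\alpha$ given $\bar L_m^g$, which completes (\ref{c:con}), and (\ref{c:div}) holds with equality. The increment $\phi_m(R_m,\cdot)-R_m+\varepsilon_{m+1}$ is nonincreasing in $R_m=Y_0-\alpha+\sum_{j\leq m}\Delta_j$, which gives (\ref{c:rev}).

It remains to show that the true forecasts are increasing. Fix $\bar L_m^g$ and $Z_{m+1}$, and also $Y_0$ for the NUC analysis. Up to a constant, the forecast at time $m+1$ given $\Delta_{m+1}=\delta$ is the posterior mean of $\delta+D_{m+1}(R_m+\delta)$. By (\ref{lip}), this quantity is nondecreasing in $\delta$ and nonincreasing in $R_m$. The likelihood of $R_m=r$ is $f_\varepsilon\{\delta+r-\phi_m(r,\cdot)\}$. Since $r-\phi_m(r,\cdot)$ is nondecreasing and $f_\varepsilon$ is log-concave, the ratio of the likelihood at a larger $\delta$ to that at a smaller one is nonincreasing in $r$. The posterior of $R_m$ is therefore stochastically nonincreasing in $\delta$, whatever the prior. So the forecast is nondecreasing in $\delta$. \qed

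\section{Proofs of Remarks \ref{rem:over} and \ref{rem:gauss}}\label{app:rem}

\paragraph{Remark \ref{rem:over}.}
The weights $r$ are now log-linear, so the argument for trend steps is unchanged. Consider a level step at $X_m=x$ with $d_m>0$. The case $d_m<0$ is symmetric, and $B_m=0$ when $d_m=0$.

Given $x$, the density of $(Y_0,V)$ with respect to the product of Lebesgue measure and a measure in $v$ is proportional to $f_\alpha(y-v)\prod_{j<m}\pi_j(a_j\mid x_j,y-cv)$. It is affiliated by log-concavity, and it stays so after reweighting by $r(y)$. In particular, $V$ is stochastically nondecreasing in $Y_0$. The function $e^{-\beta y}\pi(y-cv)$ is nonincreasing in both $y$ and $v$. Its conditional expectation given $Y_0=y$ is therefore nonincreasing, and so is $t(y)=p_m(x,y)/e_m$.

The scaling of $e_m$ gives $\tilde E[t(Y_0)]=1$, so
\[
B_m/E[r(Y_0)]=\tilde E\big[\Cov\{\pi(U),M_m\mid Y_0\}/e_m\big]+\widetilde{\Cov}\{t(Y_0),M_m\}.
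\]
The first term is nonnegative as in Lemma \ref{lem:sign}(a). The second is nonnegative by (\ref{cov}), applied to $(Y_0,V)$. Thus $B_m$ has the same sign as at an ordinary level step. \qed

\paragraph{Remark \ref{rem:gauss}.}
Rescale so that $Y_0\sim N(0,1)$ in arm 0 and $Y_0\sim N(d,1)$ in arm 1. Let $\beta_a=\Cov(Y_0,\Delta_1\mid A_0=a)$. In arm 0, put $V=Y_0+\eta N$ with $N$ an independent standard normal, and $U=Y_0-cV$, where $\eta>0$ and $0\leq c\leq1/(1+\eta^2)$. Then
\[
\Cov(U,V)=1-c(1+\eta^2)\geq0,\qquad\Cov(U,Y_0)=1-c>0.
\]
Let the law of $(U,V)$ in arm 1 be this normal law tilted by $\exp\{dU/(1-c)\}$. The tilt preserves covariances, shifts $Y_0$ by $d$, and shifts $V$ by
\[
d_V=d\,\frac{1-c(1+\eta^2)}{1-c}.
\]
The population density is an affiliated normal density times a function of $u$, and treatment is logistic in $U$. So (\ref{a:aff}) and (\ref{a:mono}) hold, and (\ref{a:lc}) is vacuous.

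Under treatment $a$, let $\Delta_1$ equal $\beta_aV$ plus independent normal noise. For small $\eta$, the mean and variance of the noise can be chosen to reproduce the observed law in arm $a$. Mean reversion holds because $\beta_0\leq0$. Finally,
\[
\theta=\theta^{\PT}+P(A_0=1)\beta_0d_V,\qquad\theta^{\NUC}=\theta^{\PT}+P(A_0=1)\beta_0d,
\]
and $d_V$ moves continuously from $d$ to $0$ as $c$ crosses its range. \qed

\end{document}
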